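# A Tight Lower Bound for $k$-means++ with Best-Improvement Multi-Swap Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based local search for $k$-means starts from a $k$-means++ solution and repeatedly exchanges centers with $t$ points drawn by $D^2$-sampling. Huang et al. (NeurIPS 2023) proved a ratio of $50(1+\frac1t)+\epsilon$ for this method. Beretta et al. (NeurIPS 2023) obtained $6+2\sqrt5+\epsilon\approx 10.47$ for large constant $t$, when each round performs the best improving swap. The classical lower bound for local search needs an adversarial starting solution, so it does not apply to these algorithms.

In this paper, we prove lower bounds for the complete best-swap algorithm, including its random seeding. The bounds hold for any number of rounds, on high-dimensional inputs with repeated points. First, for every $t$, any $t$-swap local optimum with centers at data points can be planted in a larger instance on which the algorithm reaches it and stays there, with probability close to one and almost no change in ratio. Second, we construct instances with $O(k)$ points on which the ratio stays at least $6+2\sqrt5-\epsilon$ with probability $1-e^{-\Omega(k)}$, for every swap size up to a small constant fraction of $k$. This matches the upper bound of Beretta et al.

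## 1 Introduction

The $k$-means problem is among the most studied models of clustering. Its input is a collection $P$ of $n$ points in Euclidean space, and its goal is to place $k$ centers so that the total squared distance from the points to their nearest centers is small. A ratio of $3+\ln 2+\epsilon$ can be achieved in polynomial time by dual fitting [1]. On large datasets, however, simpler methods with running time linear in $n$ are preferred.

The standard such method is the $k$-means++ seeding of Arthur and Vassilvitskii [2], whose ratio is $\Theta(\log k)$ [2, 4]. Lattanzi and Sohler [10] followed the seeding with sampled single swaps and obtained a constant ratio. Choo et al. [5] showed that $\epsilon k$ such rounds already give a constant. Huang, Feng, Huang, Xu and Wang [8] introduced the MLS algorithm, which samples $t$ points per round and has ratio $50(1+\frac1t)+\epsilon$. Beretta et al. [3] analyzed the version that performs the best improving swap. Their ratio is below $26.64$ for $t=1$ and tends to $6+2\sqrt5$ as $t$ grows. They also obtained $9+\epsilon$ with a different algorithm that opens centers outside the dataset.

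Two issues remain in deciding how far these guarantees can be improved. The first concerns the starting solution. Kanungo et al. [9] constructed, for each fixed swap size, a local optimum of ratio $9-\epsilon$. This limits an algorithm only if the algorithm arrives at that local optimum. The centers in such examples lie where there is almost no data, so $D^2$-sampling almost never proposes them. One could therefore hope that an analysis making more use of the seeding would give a ratio well below $9$. The only lower bound we know for the complete algorithm is the factor $2$ that is lost by placing centers at data points.

The second issue concerns the amount of search. An example for a fixed swap size says nothing about swap sizes that grow with $k$. Likewise, an example that fails with constant probability can be overcome by a few restarts.

### 1.1 Our Contributions

We settle both issues for the best-swap rule. Our idea is to make the search reach a bad solution by deleting centers. We add many distant pairs of points, so that the seeding leaves some expensive points uncovered and opens almost every point of the original instance, including the lightest ones. The local search then samples the uncovered points and pays for them by closing centers in the original instance. We control the order of these closings by replacing points with weighted trees, at a negligible change in cost. The centers that survive are a set chosen in advance.

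The main results are as follows. Both allow repeated points, unbounded dimension, any number of rounds, and any improvement threshold between zero and the one used in [8].

- For every $t\ge1$, the worst-case ratio of best-swap MLS is at least the $t$-swap locality gap for centers at data points (Theorem 2). With zero threshold, its limiting expected ratio in the worst case equals this gap.
- For every $\epsilon>0$, there are $\xi>0$ and infinitely many $k$ for which best-swap MLS stays at ratio at least $6+2\sqrt5-\epsilon$ with probability at least $1-e^{-\xi k}$, for every $t\le\xi k$ (Theorem 3). Hence $e^{\xi k/2}$ restarts do not help either.

The algorithm of [8] may perform any sufficiently improving swap, and the best swap is one permitted choice. Thus no analysis of that algorithm, as stated, can replace $50(1+\frac1t)$ by a number below $6+2\sqrt5$. Table 1 compares the results.

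| Result | Bound | Start | Swap size | Holds |
|---|---|---|---|---|
| [10] | $\le 509$ | $k$-means++ | $1$ | in expectation |
| [8] | $\le 50(1+\frac1t)+\epsilon$ | $k$-means++ | $t\ge2$ | in expectation |
| [3] | $\le 6+2\sqrt5+\epsilon$ | $k$-means++ | large constant | with constant probability |
| [9] | $\ge 9-\epsilon$ | adversarial | any constant | for that start |
| Theorem 2 | $\ge$ locality gap $-\,\epsilon$ | $k$-means++ | any constant | with probability $1-\epsilon$ |
| Theorem 3 | $\ge 6+2\sqrt5-\epsilon$ | $k$-means++ | up to $\xi k$ | with probability $1-e^{-\xi k}$ |

Table 1: Ratios of local search for $k$-means. The example of [9] allows arbitrary centers, and the other rows use data points. The last two rows concern the best-swap rule.

Several ingredients come from earlier work. Chrobak, Kenyon and Young [6] used a weighted tree, deleted from the leaves upward, against reverse greedy for metric $k$-median. Our trees are a Euclidean version of their idea. The tendency of $k$-means++ to waste centers underlies the lower bounds in [2, 4], and its description by exponential clocks appears in [11]. Placing data on segments between good and bad centers is the idea of [9]. Sampling a geometric graph while preserving its cut properties follows Feige and Schechtman [7].

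## 2 Preliminaries

A dataset is a finite multiset in Euclidean space. We call its distinct points *sites* and write $w(p)$ for the weight (multiplicity) of a site $p$. Rational weights are allowed, since scaling all weights affects neither the algorithm nor the ratio. Let $d(p,p')=\|p-p'\|^2$, and let
$$\Delta(P,C)=\sum_{p\in P}w(p)\min_{c\in C}d(p,c).$$
We write $Opt(P,k)$ for the minimum of $\Delta(P,C)$ over all sets of $k$ points of the ambient space, and we put $\rho=6+2\sqrt5$. A site is *open* if it is a current center, and *closed* otherwise.

$D^2$-sampling draws a site with probability proportional to its contribution to $\Delta(P,C)$. The $k$-means++ seeding opens a uniformly random data point and then adds $k-1$ centers, one at a time, by $D^2$-sampling.

---
**Algorithm 1** Best-swap MLS

**Input:** An instance $(P,k)$, a swap size $t$, and a threshold $\theta\in[0,\frac1{100}]$.

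1. Let $C$ be the output of $k$-means++.
2. In each round:
   - Draw $t$ sites independently by $D^2$-sampling with respect to $C$. Let $I$ be the set of sites drawn.
   - Let $C'$ be a $k$-subset of $C\cup I$ of minimum cost, with ties broken arbitrarily.
   - If $\Delta(P,C')<(1-\theta/k)\Delta(P,C)$, replace $C$ by $C'$.
---

Let $C_0$ be the seeding, and let $C_i$ be the solution after round $i$. The threshold in [8] is $\theta=\frac1{100}$. The case $\theta=0$ is the algorithm of [3], and for $t=1$ it is that of [10].

**Theorem 1** [3, Theorem 3] *Fix $t$ and $\epsilon>0$, and let $\eta_t$ be the positive root of $\eta^2-(2+\frac2t)\eta-(4+\frac2t)=0$. With $\theta=0$, after $\mathrm{poly}(k)$ rounds, Algorithm 1 has ratio at most $\eta_t^2+\epsilon$ with constant probability.*

Note that $\eta_t^2\to\rho$ as $t\to\infty$. We use Theorem 1 only to conclude that our bound is tight. We also need two standard facts. The first is hypercontractivity, and the second combines symmetrization with contraction.

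**Lemma 1** [12, Chapter 9] *Let $S\subseteq\{0,1\}^\nu$ have density $a$, and let $0<\gamma<\frac12$. Let $T_S(o)$ be the probability of landing in $S$ when each bit of $o$ is flipped independently with probability $\gamma$. For uniform $o$, we have $\mathbb E\,T_S(o)^2\le a^{2/(1+(1-2\gamma)^2)}$.*

**Lemma 2** [13, Lemmas 26.2 and 26.9] *Let $Z_1,\dots,Z_m$ be i.i.d., let $\mathcal F$ be a finite family of bounded real functions, and let $\psi$ be $1$-Lipschitz. For independent uniform signs $\chi_j$,*
$$\mathbb E\max_{\varphi\in\mathcal F}\sum_j\big(\psi(\varphi(Z_j))-\mathbb E\,\psi(\varphi(Z_1))\big)\le 2\,\mathbb E\max_{\varphi\in\mathcal F}\sum_j\chi_j\varphi(Z_j).$$

## 3 Lower Bounds for Local Search with $k$-means++ Seeding

The general plan is to take a dataset $X$ with a bad solution $H$ and to build an instance $P$ on which Algorithm 1 is driven to $H$. We first state the results. All proofs are given in Appendix A.

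**Definition 1** *Local optimum.* A set $H$ of sites of $X$ is a *$t$-swap local optimum* if no exchange of at most $t$ of its members for equally many sites of $X$ lowers $\Delta(X,H)$. Let $\mathrm{gap}(t)$ be the supremum of $\Delta(X,H)/Opt(X,|H|)$ over all such pairs with $Opt(X,|H|)>0$.

**Theorem 2** *Let $t\ge1$ and $\epsilon\in(0,1)$, and let $H$ be a $t$-swap local optimum of $X$ with $Opt(X,|H|)>0$. There is an instance $(P,k)$ such that, for every $\theta\in[0,\frac1{100}]$, with probability at least $1-\epsilon$, Algorithm 1 satisfies*
$$\Delta(P,C_i)\ge\Big(\frac{\Delta(X,H)}{Opt(X,|H|)}-\epsilon\Big)Opt(P,k)\qquad\text{for all } i\ge0.$$
*Consequently, for $\theta=0$, the supremum of $\lim_{i\to\infty}\mathbb E\,\Delta(P,C_i)/Opt(P,k)$ over instances with positive optimum equals $\mathrm{gap}(t)$.*

**Theorem 3** *For every $\epsilon\in(0,1)$, there is $\xi>0$ such that, for infinitely many $k$, there is a dataset $P$ of at most $k/\xi$ points, with $Opt(P,k)>0$, that has the following property. For every $1\le t\le\xi k$ and $\theta\in[0,\frac1{100}]$, with probability at least $1-e^{-\xi k}$, Algorithm 1 satisfies*
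$$\Delta(P,C_i)\ge(6+2\sqrt5-\epsilon)\,Opt(P,k)\qquad\text{for all } i\ge0.$$

### 3.1 Construction

**Definition 2** *Bounded pair.* Let $H$ be a nonempty proper subset of the sites of $X$. We call its members *hubs* and put $m=|H|$. For a positive integer $A$, the pair $(X,H)$ is *$A$-bounded* if:

- $X$ has at most $Am$ sites, with integer weights in $[1,A]$;
- all squared distances in $X$ are at most $A$;
- distinct hubs have squared distance at least $1/A$.

Fix such a pair, and let $q=3A^3$. The construction has five parameters: an upper bound $t_0$ on the swap size, an integer tolerance $0\le b<m$, an integer $L\ge\max\{A,2\}$ with $t_0+b+1\le L^2m$, and reals $W\ge2q$ and $\tau>0$. For $0\le h<L$, put
$$\sigma^2=\frac A{L^2},\qquad K=5AL^2,\qquad B=KL^2,\qquad M_h=\frac{(B+K)^{h-L+1}}{B},\qquad p_h=4A^2M_h.$$
The instance $P$ has three parts.

**The core.** Keep the hubs with their weights. Replace each $x\in X\setminus H$ by a forest $F_x$ of $B$ complete $B$-ary trees, whose leaves have height $0$ and whose roots have height $L-1$. Each forest has $f=B+\dots+B^L$ nodes.

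Give every node $v$ its own unit vector $\mathbf e_v$. These vectors are orthogonal to each other and to the ambient space of $X$. A node $v\in F_x$ of height $h$ is placed at $x+z_v$, where
$$z_v=\sigma\Big((h+1)\mathbf e_v+\sum_{v'\text{ a proper ancestor of }v}\mathbf e_{v'}\Big).$$
Its weight is $w(x)M_0$ if $h=0$, and $w(x)KM_{h-1}$ otherwise.

Let $G$ consist of the hubs and all nodes. The *rank* of a node is its height, and hubs have rank $L$. The projection $\pi:G\to X$ fixes the hubs and sends $F_x$ to $x$.

**Spacer pairs.** A *pair of price $p$* consists of two sites of weight $1$ at squared distance $p$. For each $0\le h<L$, add $t_0+b+1$ pairs of price $p_h$, called the *spacers of level $h$*. Their total number is $s=L(t_0+b+1)$. The sites of $G$ and of the spacers are called *light*. Let $g$ be the number of light sites.

**Heavy pairs.** Add $N=\lceil 8g\,e^{\tau W}\rceil$ pairs of price $W$. Their sites are called *heavy*.

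The *components* of $P$ are $G$ and the $s+N$ pairs. We translate them so that sites in different components have squared distance at least $\Lambda$, where $\Lambda>NW+2qm$ and $(N+s+1)e^{-\tau\Lambda}\le e^{-g}$. Finally, let
$$k=m+s+2N.$$

### 3.2 Analysis

Throughout this subsection, the swap size is at most $t_0$. The first lemma describes the core. Its last part says that, while the next level is open, a node is useful only to its own subtree.

**Lemma 3** *Let $0\le h<L$.*

1. *Distinct sites of $G$ have squared distance in $[\sigma^2,3A]$.*
2. *The subtree of a node of height $h$ in $F_x$ has weight $w(x)M_h$. Every site of rank greater than $h$ has weight at least $KM_h$.*
3. *Let $v$ be a node of height $h$, and let $y$ be a node of height at most $h$ outside the subtree of $v$. Let $y^+$ be the ancestor of $y$ of height $h+1$ if $h<L-1$, and any hub if $h=L-1$. Then $d(y,y^+)\le d(y,v)$.*

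Call a set $C$ of $k$ sites *proper* if it meets every component. For proper $C$, let $u(C)$ be the number of heavy pairs with only one center, and let $\ell(C)$ be the cost of the light sites. Then
$$\Delta(P,C)=\ell(C)+Wu(C),\qquad C\text{ has exactly } m+s+u(C)\text{ light centers}.\tag{1}$$
In particular, $u(C)\le g$ and $|C\cap G|\le m+u(C)$. The next lemma shows that the trees and spacers change costs very little when $L$ is large.

**Lemma 4** *We have $Opt(P,k)\le Opt(X,m)+qm/L$. Every proper $C$ satisfies*
$$\Delta(X,\pi(C\cap G))\le\ell(C)\le2qm.$$
*If $C$ also contains a hub, then $\ell(C)\le\Delta(X,C\cap H)+qm/L$.*

Since there are so many heavy pairs, the seeding runs out of centers only after it has opened almost all light sites. Let $\kappa=M_0\min\{\sigma^2,p_0\}$, which depends only on $A$ and $L$.

**Lemma 5** *With probability at least $1-2e^{-g}-2^ge^{-\kappa\tau(b+1)}$, the seeding $C_0$ is proper and omits at most $b$ light sites.*

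The local search then moves centers from the light sites to the heavy pairs, and never moves them back.

**Lemma 6** *Suppose that a round starts from a proper solution and draws $j$ distinct heavy sites. Then it ends with a proper solution, $u$ decreases by exactly $j$, and the potential $\Psi=\ell+qu$ does not increase.*

It remains to determine which light centers are closed. A multi-swap that works on two levels of the trees at once may keep a low node and close higher ones. The spacers prevent this, because no single round can pass through all spacers of one level.

**Lemma 7** *Suppose that $C_0$ is proper and omits at most $b$ light sites. If at most $b$ draws in the first $i$ rounds are light, then $|H\setminus C_i|\le b(Lf+1)$.*

Theorem 2 follows by taking $b=0$ and making $W$ so large that, with probability close to one, no light site is drawn until $u=0$. At that moment, the centers in the core are exactly the hubs.

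### 3.3 Extending the Lower Bound to Linear Swap Size

With $b=0$, the number $k$ is exponentially larger than $m$. For Theorem 3 we need $k=O(m)$, so $W$ and $\tau$ must be constants. We must then tolerate a small constant fraction of missing hubs, and an ordinary local optimum need not survive such damage. We therefore construct a solution that is surrounded by a cost barrier of linear width and height.

**Lemma 8** *For every $\epsilon\in(0,1)$, there are constants $A$, $\mu\ge1$ and $0<2\beta<\delta<\frac12$ such that, for infinitely many $m$, there is an $A$-bounded pair $(X,H)$ with $m$ hubs and the following properties. Let $\Phi=\Delta(X,H)$. For all $V\subseteq H$ and $U\subseteq X\setminus H$ with $|V|\le\delta m$ and $|U|\le|V|+\beta m$:*

- *(a) $\Delta(X,(H\setminus V)\cup U)\ge(\rho-\epsilon)(Opt(X,m)+m)$.*
- *(b) If $|V|\ge\delta m/2$, then $\Delta(X,(H\setminus V)\cup U)\ge\Phi+4\mu m$.*
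- *(c) If $|V|\le\beta m$, then $\Delta(X,H\setminus V)\le\Phi+\mu m$.*

The dataset is built on a bipartite graph between $m$ good centers and $m$ hubs. Its edges have length about $1$, and each edge carries one data point at distance about $\alpha$ from its good center.

Closing a hub raises the cost of each of its points from about $(1-\alpha)^2$ to at least about $1+\alpha^2$. Opening a data point lowers the cost of the points around the same good center from about $(1-\alpha)^2$ to about $2\alpha^2$. The loss exceeds the gain when $\alpha>\sqrt5-2$, and at this value the ratio $(1-\alpha)^2/\alpha^2$ equals $6+2\sqrt5$.

This comparison requires that few edges join the closed hubs to the newly served clusters, even for sets of linear size. We obtain that property, together with the required distances, by sampling the graph from the noisy hypercube.

Lemmas 5–7 bring the search inside the barrier with little excess potential, and Lemma 6 keeps it there. This gives Theorem 3.

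## 4 Conclusion

We have shown that $k$-means++ seeding does not protect best-swap local search from any local optimum with centers at data points. The constant $6+2\sqrt5$ cannot be improved for this algorithm by more rounds, by swap sizes up to $\xi k$, or by $e^{\xi k/2}$ restarts.

Our instances are high-dimensional, and the hidden constants are very large. The proofs do not cover Lloyd post-processing or the MLSP heuristic of [8]. They also depend on closing the cheapest centers. It would be interesting to know whether another rule for choosing among improving swaps can beat the locality gap.

## A Missing Proofs in Section 3

### A.1 Driving the Search to the Hubs

**Proof of Lemma 3.** (1) A node $v$ of height $h$ has
$$\|z_v\|^2=\sigma^2\big((h+1)^2+L-1-h\big)\le\sigma^2L^2=A.$$
The vectors $z_v$ have nonnegative inner products, so squared distances in $G$ are at most $A+2A$.

Of two distinct nodes, one is not an ancestor of the other. They differ by at least $\sigma$ in the coordinate of that node. The same holds for a node and a hub. Two hubs have squared distance at least $1/A\ge\sigma^2$, since $L\ge A$.

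(2) The first claim follows by induction from $M_h=BM_{h-1}+KM_{h-1}$. A node of height greater than $h$ has weight at least $KM_h$ by definition. A hub has weight at least $1\ge K/B\ge KM_h$.

(3) Let $J$ be the set of coordinates of $y$ and of its ancestors of height at most $h$. Let $a$ be the squared norm of $z_y$ restricted to $J$. The site $v$ vanishes on $J$, and $y$ vanishes in coordinate $\mathbf e_v$. Hence
$$d(y,v)\ge a+(h+1)^2\sigma^2.$$
If $h<L-1$, then $y$ and $y^+$ differ only on $J$ and in coordinate $\mathbf e_{y^+}$, where the difference is $(h+1)\sigma$. Thus $d(y,y^+)=a+(h+1)^2\sigma^2$. If $h=L-1$, then
$$d(y,y^+)=a+d(\pi(y),y^+)\le a+A=a+L^2\sigma^2.\qquad\square$$

**Proof of Lemma 4.** The forest $F_x$ has weight $Bw(x)M_{L-1}=w(x)$. Its leaves carry a fraction $(1+L^{-2})^{-(L-1)}\ge1-1/L$ of this weight and have $\|z_v\|^2=A/L$. All other nodes have $\|z_v\|^2\le A$. Since $X$ has total weight at most $A^2m$,
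$$\sum_v w(v)\|z_v\|^2\le 2A^3m/L.$$
By orthogonality, $\Delta(G,S)\le\Delta(X,S)+2A^3m/L$ for every nonempty set $S$ in the ambient space of $X$. With one center in each spacer, the spacers cost at most
$$sp_{L-1}\le L^3m\cdot 4A^2/B\le Am/L.$$
These two errors sum to at most $qm/L$, which proves the last claim. It also proves the bound on $Opt(P,k)$: open an optimal solution of $(X,m)$, one site of each spacer, and all heavy sites.

In a proper solution, every site is served within its own component. The map $\pi$ preserves weights and does not increase distances, so $\ell(C)\ge\Delta(X,\pi(C\cap G))$. Finally, $\ell(C)\le3A\cdot A^2m+Am/L\le2qm$. $\square$

**Proof of Lemma 5.** Run the seeding in continuous time until all sites are open. The first center opens at time $0$. Afterwards, each closed site opens at a rate equal to its current contribution to the cost. The first $k$ sites opened have the distribution of $C_0$.

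We realize this process with independent exponential variables of mean $1$. There is one variable for each light site. Each heavy pair has one variable for its first opening and one for its second. An event occurs when its integrated rate reaches its variable. At the first opening of a pair, the site is chosen in proportion to the two rates.

Consider the state at time $\tau$.

- A closed light site has rate at least $\kappa$. It is therefore still closed only if its variable exceeds $\kappa\tau$. The probability that this happens for some $b+1$ light sites is at most $2^ge^{-\kappa\tau(b+1)}$.
- The second opening of a heavy pair has rate at most $W$, so it has not occurred if its variable exceeds $\tau W$. The number of such variables is binomial with mean at least $8g$. By the Chernoff bound, it is below $g$ with probability at most $e^{-g}$.
- A component without a center receives one at rate at least $\Lambda$. By the choice of $\Lambda$, some component has no center with probability at most $e^{-g}$.

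Outside these three events, at most $g+(2N-g)\le k$ sites are open at time $\tau$, so they all belong to $C_0$. They meet every component and include all but at most $b$ light sites. $\square$

**Proof of Lemma 6.** We start with an observation. Suppose that a set of centers meets every component and has more than $m+s$ light members. Then some light center can be closed, without emptying its component, at a cost of at most $q$.

Indeed, if a spacer has two centers, closing one of them costs at most $p_{L-1}\le1$. Otherwise $G$ has more than $m$ centers. One of them serves weight at most $A^2$, and closing it costs at most $3A\cdot A^2=q$.

Let $C$ be the current solution, and let $C'$ be the best $k$-subset of $C\cup I$. A proper solution costs at most $NW+2qm<\Lambda$, and any other solution costs at least $\Lambda$. Hence $C'$ is proper.

Suppose that $C'$ omits a heavy site of $C\cup I$. Then $u(C')\ge1$. By (1) and the observation, we can open that site and close a light center, saving at least $W-q>0$. This contradicts the choice of $C'$. Since open sites are never drawn, we conclude that $u(C')=u(C)-j$.

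One candidate is obtained from $C$ by opening the $j$ heavy sites and applying the observation $j$ times. It has the same value of $u$ as $C'$, so $\ell(C')\le\ell(C)+qj$. This is the inequality $\Psi(C')\le\Psi(C)$.

If $j\ge1$, the cost drops by at least $W-q\ge W/2$, while $\Delta(P,C)\le NW+2qm\le kW$. The swap is therefore accepted. If $j=0$, the claims hold whether or not it is accepted. $\square$

**Proof of Lemma 7.** All solutions are proper by Lemma 6. If no hub of $C_0$ is closed during the first $i$ rounds, then $|H\setminus C_i|\le b$. So assume that one is closed. Call a spacer *full* if both its sites are open.

Let $Z$ consist of the hubs omitted by $C_0$, together with all nodes of every forest that contains a node omitted by $C_0$. Then $|Z|\le bf$. Fix $0\le h<L$. Let $i_h\le i$ be the first round that closes a site of $C_0\cap G$ of rank greater than $h$.

*Claim 1: No spacer of level $h$ is full in $C_{i_h}$.* By Lemma 3, reopening the site just mentioned saves at least $KM_h\sigma^2=5A^2M_h$. Closing a site of a full spacer of level $h$ costs $p_h=4A^2M_h$. If such a spacer existed, this exchange would give a better candidate in round $i_h$.

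At least $t_0+1$ spacers of level $h$ are full in $C_0$, and a round closes at most $t_0$ sites. By Claim 1, there is thus a round $j_h<i_h$ that closes a site $y_0$ of a full spacer of level $h$. In $C_{j_h}$, all sites of $C_0\cap G$ of rank greater than $h$ are still open. These include a hub, because $b<m$.

*Claim 2: At most $bf$ nodes of height $h$ belong to $C_{j_h}$.* Assign each site of $Z$ to one of its nearest centers in $C_{j_h}$. Suppose that an open node $v$ of height $h$ receives no site of $Z$. Consider the effect of closing $v$.

- Sites of $Z$ keep their assigned centers.
- Sites outside $Z$ of rank greater than $h$ are themselves open.
- Let $y\notin Z$ be a node of height at most $h$ outside the subtree of $v$. The site $y^+$ of Lemma 3 can be taken to be open, so the cost of $y$ does not increase.
- The subtree of $v$ has weight at most $AM_h$ and can be served by an open hub. Its cost increases by at most $3A^2M_h$.

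Reopening $y_0$ saves $4A^2M_h$. Exchanging $v$ for $y_0$ therefore gives a better candidate in round $j_h$, which is a contradiction. So every open node of height $h$ receives a site of $Z$, and Claim 2 follows.

Now let $a$ be the number of open nodes plus the number of full spacers in $C_i$. An open node of height $h$ either belongs to $C_{j_h}$ or was drawn later. A full spacer of level $h$ contains a site drawn after round $i_h$. Hence $a\le Lbf+b$.

The number of light centers is $|H\cap C_i|+s+a$, which is at least $m+s$ by (1). Therefore $|H\setminus C_i|\le a\le b(Lf+1)$. $\square$

**Proof of Theorem 2.** Let $m=|H|$. We first make the local optimum strict. Multiply all weights by a large integer, and then add $1$ to the weight of each hub. This lowers $\Delta(X,H)/Opt(X,m)$ by less than $\epsilon/2$.

Consider a nonempty set $S$ of at most $m$ sites with $1\le|H\setminus S|\le t$. Padding $S$ with hubs to size $m$ shows that, before the extra weights were added, $S$ cost at least as much as $H$. The extra weight on a missing hub makes this inequality strict. As there are finitely many such sets, there is $\mu_0>0$ with
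$$\Delta(X,S)\ge\Delta(X,H)+\mu_0\quad\text{for all such }S.\tag{2}$$

The pair $(X,H)$ is $A$-bounded for some $A$. Take $t_0=t$ and $b=0$. Choose an admissible $L$ so large that $qm/L<\mu_0$, that $2e^{-g}\le\epsilon/3$, and that adding $qm/L$ to $Opt(X,m)$ lowers the ratio by less than $\epsilon/2$. Then choose $\tau$ with $2^ge^{-\kappa\tau}\le\epsilon/3$, and $W\ge2q$ with $tg\cdot2qm/W\le\epsilon/3$.

By Lemma 5, with probability at least $1-2\epsilon/3$, the seeding is proper and contains all light sites. While $u\ge1$, a draw is light with probability at most $2qm/W$. A round without light draws lowers $u$, and $u(C_0)\le g$. So with total probability at least $1-\epsilon$, we reach a solution with $u=0$ before any light draw.

By Lemma 7 and (1), this solution satisfies $C\cap G=H$. By Lemma 4, its cost is less than $\Delta(X,H)+\mu_0$.

From then on, $u=0$ and $|C\cap G|\le m$. We claim that $\pi(C\cap G)=H$ continues to hold. One round removes at most $t$ elements from this projection. If it removed any, then (2) and Lemma 4 would give a cost of at least $\Delta(X,H)+\mu_0$. This is impossible, because the cost never increases.

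Thus all later solutions cost at least $\Delta(X,H)$, and by monotonicity so do all earlier ones. The bound on $Opt(P,k)$ in Lemma 4 completes the first statement.

For the second statement, let $\theta=0$. Any improving swap is available with positive probability in each round, and there are finitely many solutions. So the algorithm almost surely ends at a $t$-swap local optimum, and the limit is at most $\mathrm{gap}(t)$. The first statement, with $\epsilon\to0$, gives the reverse inequality for the supremum. $\square$

### A.2 A Barrier of Linear Size

**Proof of Lemma 8.** Since $((1-\alpha)/\alpha)^2=\rho$ at $\alpha=\sqrt5-2$, we can fix $\alpha\in(\sqrt5-2,\frac14]$ with $((1-\alpha)/\alpha)^2>\rho-\epsilon$. Put
$$\lambda=\alpha^2+4\alpha-1\in(0,\tfrac1{16}],\qquad \zeta=\lambda/400.$$
Choose the remaining constants in the following order.

1. Choose $0<\eta\le\lambda/12$ with $\dfrac{(1-\alpha)^2(1-\eta)-\eta}{\alpha^2(1+\eta)}>\rho-\epsilon$.
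2. Choose $0<\gamma<\frac14$ with $144e\,\gamma^\eta<1$.
3. Choose $0<\delta\le\eta$ with $(2\delta/\zeta)^{2/(1+(1-2\gamma)^2)}\le8\zeta^2\delta$. This is possible because the exponent exceeds $1$.
4. Put $\beta=\lambda\delta\gamma/100$. Let $D$ be a sufficiently large integer, and put $\mu=\lambda\delta D/20\ge1$.

Finally, let $\nu$ be a sufficiently large integer, and put
$$r=\gamma\nu,\qquad m=\lceil D\,2^\nu\gamma^{(1-\eta)r}\rceil.$$
Since $\gamma^\gamma>\frac12$, we have $m\to\infty$ as $\nu\to\infty$.

**Step 1: The random graph.** Choose $m$ *anchors* $o_1,\dots,o_m$ and $m$ hubs $c_1,\dots,c_m$ independently and uniformly from $\{0,1\}^\nu$. Vertices are distinguished by their indices. For points $o,c$ at Hamming distance $h$, define
$$R(o,c)=\begin{cases}2^\nu\gamma^h(1-\gamma)^{\nu-h}&\text{if }|h-r|\le\eta r,\\0&\text{otherwise.}\end{cases}$$
Then $R\le m/D$. The average of $R$ over either argument is at most $1$, and it tends to $1$ as $\nu\to\infty$.

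Given the positions, join $o_i$ and $c_j$ independently with probability $DR(o_i,c_j)/m$. Each degree is binomial with mean $(1-o(1))D$. Hence, for large $\nu$,
$$\mathbb E\sum_{v}|\deg v-D|\le4m\sqrt D,\tag{3}$$
where the sum runs over all $2m$ vertices.

**Step 2: Small sets span few edges.** Let $\psi(y)=\max\{y-\zeta,0\}$. For $S\subseteq\{0,1\}^\nu$, put $\varphi_S(o)=\mathbb E_c[R(o,c)1_S(c)]$, where $c$ is uniform. Define
$$\Xi_1=\max_S\sum_i\big(\psi(\varphi_S(o_i))-\mathbb E_o\psi(\varphi_S(o))\big).$$
Taking $S=\emptyset$ shows that $\Xi_1\ge0$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E\,\Xi_1\le2\,\mathbb E\Big|\sum_i\chi_iR(o_i,c)\Big|\le2\sqrt{m\,\mathbb E R^2}\le\frac{2m}{\sqrt D}.$$
We have $0\le\varphi_S\le T_S$ and $\psi(y)\le y^2/(4\zeta)$. So if $S$ has density at most $2\delta/\zeta$, then Lemma 1 and the choice of $\delta$ give $\mathbb E_o\psi(\varphi_S(o))\le2\zeta\delta$.

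Let $Y$ be any set of at most $2\delta m$ anchors, and put $Q_Y(c)=\frac1m\sum_{o_i\in Y}R(o_i,c)$. Since $\mathbb E_cQ_Y\le2\delta$, the set $S=\{c:Q_Y(c)>\zeta\}$ has density at most $2\delta/\zeta$. Therefore
$$m\,\mathbb E_c\psi(Q_Y(c))\le\sum_{o_i\in Y}\varphi_S(o_i)\le\zeta|Y|+\sum_i\psi(\varphi_S(o_i))\le4\zeta\delta m+\Xi_1.\tag{4}$$

Now condition on the anchors. The hubs, each taken with its incident edges, are i.i.d. Let $n_Y(j)$ be the number of neighbors of $c_j$ in $Y$, divided by $D$. Given $c_j$, it has mean $Q_Y(c_j)$ and variance at most $Q_Y(c_j)/D$. Thus
$$\mathbb E\,\psi(n_Y(1))\le\mathbb E_c\psi(Q_Y(c))+1/\sqrt D.\tag{5}$$
Define
$$\Xi_2=\max_Y\sum_j\big(\psi(n_Y(j))-\mathbb E\,\psi(n_Y(1))\big)\ge0.$$
Every anchor has expected degree at most $D$, so Lemma 2 gives
$$\mathbb E\,\Xi_2\le\frac2D\sum_i\mathbb E\Big|\sum_{j:\,c_j\text{ adjacent to }o_i}\chi_j\Big|\le\frac{2m}{\sqrt D}.$$
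Let $E(Y,V)$ be the number of edges between $Y$ and a set $V$ of hubs. For all $Y,V$ of size at most $2\delta m$, inequalities (4) and (5) give
$$E(Y,V)\le D\Big(\zeta|V|+\sum_j\psi(n_Y(j))\Big)\le6\zeta\delta Dm+D(\Xi_1+\Xi_2)+m\sqrt D.\tag{6}$$

**Step 3: Almost all edges are well separated.** For an edge $a=(o,c)$, let $J_a$ be the set of coordinates where $o$ and $c$ differ. Then $(1-\eta)r\le|J_a|\le(1+\eta)r$. Call $a$ *good* if both of the following hold.

- (i) Every vertex other than $o$ and $c$ differs from $o$ in at least $(1-2\eta)r$ coordinates outside $J_a$.
- (ii) For every edge $a'=(o',c')$ sharing no vertex with $a$, the points $o$ and $o'$ differ in at least $(1-2\eta)r+|J_a\cap J_{a'}|$ coordinates outside $J_a\cup J_{a'}$.

Fix a point and a set $J$ of at most $4r$ coordinates. By the exponential Markov inequality, a uniform point differs from the fixed point in at most $j$ coordinates outside $J$ with probability at most
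$$\gamma^{-j}\Big(\frac{1+\gamma}2\Big)^{\nu-|J|}\le\gamma^{-j}\,2^{-\nu}(16e)^r.\tag{7}$$
Condition on the presence of $a$ and on the positions of its endpoints. By (7) and the choice of $m$, condition (i) fails with probability at most $4D(16e\gamma^\eta)^r$.

The expected number of edges $a'$ disjoint from $a$ is at most $Dm$. Given that such an edge is present, $o'$ is uniform and independent of $J_{a'}$. Moreover, $J_{a'}$ is uniform given its size, which is at most $2r$. It therefore contains a fixed set $J$ with probability at most $(2\gamma)^{|J|}$. It follows that
$$\mathbb E\,\gamma^{-|J_a\cap J_{a'}|}\le\sum_{J\subseteq J_a}2^{|J|}\le9^r.$$
By (7), condition (ii) fails with probability at most $2D^2(144e\gamma^\eta)^r$. Both failure probabilities tend to $0$, so the expected number of bad edges is $o(m)$.

Together with (3), this shows that some outcome satisfies
$$\sum_v|\deg v-D|+D(\Xi_1+\Xi_2)+2\cdot\#\{\text{bad edges}\}\le9m\sqrt D.$$
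Fix this outcome and delete its bad edges. By (6), the remaining graph satisfies
$$\sum_v|\deg v-D|\le9m\sqrt D,\qquad E(Y,V)\le6\zeta\delta Dm+10m\sqrt D\quad\text{for }|Y|,|V|\le2\delta m.\tag{8}$$

**Step 4: The dataset.** Scale the cube by $1/\sqrt r$. Move each isolated hub by one unit along its own new coordinate. Let $H$ be the set of hubs. Let $X$ consist of $H$ and the points
$$x_a=(1-\alpha)o+\alpha c\qquad\text{for all remaining edges }a=(o,c),$$
each with weight $1$.

For $a=(o,c)$, we have $d(x_a,o)\le\alpha^2(1+\eta)$, and $d(x_a,c)$ lies between $(1-\eta)(1-\alpha)^2$ and $(1+\eta)(1-\alpha)^2$. The other sites of $X$ fall into four cases.

- *Another hub.* Each coordinate of $J_a$ contributes at least $\alpha^2/r$. With (i), the squared distance from $x_a$ is at least $(1-2\eta)+\alpha^2(1-\eta)\ge1+\alpha^2-3\eta$.
- *A point $x_{a'}$ with $a'$ disjoint from $a$.* Each coordinate of $J_a\setminus J_{a'}$ contributes at least $\alpha^2/r$. With (ii), the squared distance is again at least $1+\alpha^2-3\eta$.
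- *A point $x_{a'}$ with $a'=(o',c)$.* By (i), both $J_a\setminus J_{a'}$ and $J_{a'}\setminus J_a$ have size at least $(1-2\eta)r$. The squared distance is at least $2(1-\alpha)^2(1-2\eta)\ge1+\alpha^2-3\eta$, where we use $\alpha\le\frac14$.
- *A point $x_{a'}$ with $a'=(o,c')$.* In the same way, the squared distance is at least $2\alpha^2(1-2\eta)\ge2\alpha^2-\eta$.

In particular, $c$ is the nearest hub to $x_a$. Distinct hubs have squared distance at least $\frac12$, by (i) or because of the new coordinates. All squared distances among sites and anchors are at most $1/\gamma+2\le2/\gamma$. By (8), we have $|X|=O(Dm)$. Hence $(X,H)$ is $A$-bounded for a constant $A$ independent of $m$.

**Step 5: The barrier.** Let $U$ and $V$ be as in the lemma. Let $Y$ be the set of anchors of the edges that carry the points of $U$, so that $|Y|\le|V|+\beta m\le2\delta m$. Replacing $H$ by $(H\setminus V)\cup U$ does not lower the cost of any hub. For $a=(o,c)$, it changes the cost of $x_a$ as follows.

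- If $o\notin Y$ and $c\notin V$, the cost does not change.
- If $o\notin Y$ and $c\in V$, it rises by at least $1+\alpha^2-3\eta-(1-\alpha)^2-\eta=2\alpha-4\eta$.
- If $o\in Y$ and $x_a\notin U$, it drops by at most $(1-\alpha)^2-2\alpha^2+2\eta=2\alpha-\lambda+2\eta$.
- If $x_a\in U$, it drops by at most $1$.

Write $\deg V$ and $\deg Y$ for the degree sums. Then
$$\Delta(X,(H\setminus V)\cup U)-\Phi\ge(2\alpha-4\eta)\big(\deg V-E(Y,V)\big)-(2\alpha-\lambda+2\eta)\deg Y-|U|.$$
The two coefficients lie in $(0,1)$, and the first exceeds the second by $\lambda-6\eta\ge\lambda/2$. By (8), the right-hand side is at least
$$\frac\lambda2D|V|-\beta Dm-6\zeta\delta Dm-20m\sqrt D.$$
Here $\beta D\le0.2\mu$ and $6\zeta\delta D=0.3\mu$. For large $D$, we also have $20\sqrt D\le0.5\mu$. Hence
$$\Delta(X,(H\setminus V)\cup U)\ge\Phi+\frac\lambda2D|V|-\mu m.\tag{9}$$
If $|V|\ge\delta m/2$, the middle term is at least $5\mu m$. This proves (b).

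If $|V|\le\beta m$, then for large $D$,
$$\Delta(X,H\setminus V)-\Phi\le\frac2\gamma(\deg V+|V|)\le\frac2\gamma\big(\beta Dm+10m\sqrt D\big)=0.4\mu m+\frac{20m\sqrt D}\gamma\le\mu m.$$
This proves (c).

By (8), the number of edges is within $9m\sqrt D$ of $Dm$. From (9) and $\mu\le\eta D$, we get
$$\Delta(X,(H\setminus V)\cup U)\ge\big((1-\alpha)^2(1-\eta)-\eta\big)Dm-9m\sqrt D.$$
Using the anchors as centers gives
$$Opt(X,m)+m\le\alpha^2(1+\eta)Dm+9m\sqrt D+(2/\gamma+1)m.$$
By the choice of $\eta$, these two bounds prove (a) for large $D$. $\square$

**Proof of Theorem 3.** Take $(X,H)$ from Lemma 8 with $m$ large. Apply the construction of Section 3.1 with
$$L=q,\qquad t_0=b=\Big\lfloor\frac{\beta m}{Lf+1}\Big\rfloor.$$
The quantities $f$, $\kappa$ and $M_0$ are constants that depend only on $\epsilon$. We have $b=\Theta(m)$, $m\le g=O(m)$, and $2bq\le\beta m$. We can therefore choose constants $\tau$ and $W\ge2q$ such that
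$$2^ge^{-\kappa\tau(b+1)}\le e^{-m},\qquad 2^{g+b+1}\Big(\frac{2qm}{bW}\Big)^{b+1}\le e^{-m}.\tag{10}$$
Then $N=O(m)$ and $k=\Theta(m)$. Multiplying all weights by the integer $1/M_0$ gives a multiset of $O(m)$ points. It has more than $k$ sites, so its optimum is positive. We continue with the unscaled weights, and fix any swap size $t\le b$.

*Entering the barrier.* By Lemma 5, with probability at least $1-3e^{-m}$, the seeding is proper and omits at most $b$ light sites. Assume that this happens, and consider the rounds that start with $u>2b$.

Call a draw *fresh* if it is light, or if it is a heavy site not drawn earlier in the same round. At every draw in these rounds, at least $b$ closed heavy sites have not yet been drawn in the round. So, given the past, each fresh draw is light with probability at most $2qm/(bW)$.

By Lemma 6, at most $u(C_0)\le g$ fresh draws are heavy. If more than $b$ draws in these rounds are light, then at least $b+1$ of the first $g+b+1$ fresh draws are light. By (10) and a union bound, this has probability at most $e^{-m}$.

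Thus, with probability at least $1-4e^{-m}$, we reach a solution $C_i$ with $u(C_i)\le2b$ after at most $b$ light draws. Lemma 7 gives $|H\setminus C_i|\le\beta m<\delta m/2$. By Lemma 4 and Lemma 8(c),
$$\Psi(C_i)\le(\Phi+\mu m)+m+2bq\le\Phi+3\mu m.$$

*Staying inside.* Let $C$ be $C_i$ or any later solution. Put $V=H\setminus C$ and $U=\pi((C\cap G)\setminus H)$. By Lemma 6 and (1), we have $|U|\le|V|+2b\le|V|+\beta m$. Lemmas 4 and 6 give
$$\Delta(X,(H\setminus V)\cup U)\le\ell(C)\le\Psi(C_i)\le\Phi+3\mu m.$$
By Lemma 8(b), $|V|$ never lies in $[\delta m/2,\delta m]$. It starts below $\delta m/2$ and grows by at most $t\le\delta m/2$ per round. It therefore stays below $\delta m/2$ forever. Lemma 8(a) and Lemma 4 now give
$$\Delta(P,C)\ge(\rho-\epsilon)(Opt(X,m)+m)\ge(\rho-\epsilon)\,Opt(P,k).$$
The solutions before $C_i$ cost at least as much as $C_i$. Since $k$, $b$ and the number of points are all $\Theta(m)$, a sufficiently small constant $\xi$ gives the theorem. $\square$
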